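# How Closely Can Neural Collaborative Filtering Express a Dot Product? Rates with Learnt Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021) find that neural collaborative filtering (NCF) and matrix-factorization collaborative filtering (MCF) have similar expressivity at infinite width. We ask how far this extends to finite networks that may choose their embeddings freely. Consider a ReLU network with $L$ hidden layers of width $s$ on $d$-dimensional embeddings, and an $N\times N$ score matrix of rank $r$ with bounded factors. We prove that the worst-case root-mean-square error is at least $s^{-\alpha}$, up to logarithmic factors, where
$$\alpha=\frac{dL}{\max\{r/2,\;r-d\}}.$$
Here $d,r,L$ are fixed, and $N$ must exceed the number of network weights by a logarithmic factor. The bound allows arbitrary real weights, and embeddings that are either added or concatenated. A construction using addition and biases attains the exponent whenever $d\ge r$ or $d$ divides $r$. We also show that, for $r\le N/512$, reproducing a generic rank-$r$ matrix exactly takes $\Theta(Nr)$ network weights, not counting the embeddings.

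## 1. Introduction

MCF scores a user and an item by the dot product of their embeddings. NCF replaces the dot product by a feed-forward network (FFN), which is meant to be the more general similarity (He et al., 2017). Rendle et al. (2020) observed that an FFN has difficulty learning a dot product. Xu et al. (2021) studied the comparison theoretically, for NCF with both added and concatenated embeddings. Their Theorem 1 associates the same type of kernel with all three models at infinite width, and they conclude that limiting expressivity does not decide between them.

The natural strengthening would be that a finite NCF can do whatever a comparable MCF does. Classical approximation bounds cannot rule this out, because NCF learns its inputs. It may replace the true factors by any encoding of them, however discontinuous. Counting parameters does not rule it out either, once the embedding dimension reaches the rank. Three questions arise:

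**1.** how accurately can a finite NCF express a rank-$r$ MCF, given the best possible embeddings;

**2.** how do embedding dimension, depth, width, and the choice of addition or concatenation affect that accuracy;

**3.** how large must the network be for the error to vanish?

Our contributions are as follows.

**1.** We prove a non-asymptotic lower bound for random rank-$r$ targets. It places no restriction on the values of the weights or embeddings, and it applies already when $N$ is polynomial in the network size and $r$.

**2.** We show that its exponent is optimal when $d\ge r$ or $d$ divides $r$. In these cases addition and concatenation have the same exponent, although concatenation doubles the input dimension. For $d\ge r$, doubling the embedding dimension improves the exponent exactly as much as doubling the depth.

**3.** For $r\le N/512$, we show that an FFN expressing a generic target exactly has as many weights, up to a constant, as the whole factorization. We also transfer the rates to the log loss under a logistic click model.

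## 2. Related Work

The closest approximation results take the input as given. With $L$ hidden layers of width $s$, a ReLU network approximates a smooth nonlinear function with error at least of order $s^{-2L}$ (Yarotsky, 2017; Safran and Shamir, 2017). The synthetic experiment of Rendle et al. (2020) likewise supplies the true factors. Our results show that this exponent survives learnt embeddings when $d=r$, and fails for every $d>r$.

For Boolean inputs, Mukherjee and Basu (2017) obtain rank bounds for ReLU circuits under a weight restriction. Krishnan and Mossel (2026) study exact computation with real weights through the dimension of the outputs over $\mathbb Q$. Communication arguments for threshold circuits (Nisan, 1993) let each side preprocess its input, but certify at most about $\log N$ gates on an $N\times N$ matrix. Zhao and Li (2026) discuss the opposite direction, in which a joint network outperforms a low-rank head. We know of no earlier sharp rate for expressing dot products with freely learnt embeddings.

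Several of our tools are borrowed. Counting activation patterns layer by layer and extracting digits both go back to Bartlett et al. (1998). Multiplying through squares follows Yarotsky (2017). The estimate for an unconstrained Gaussian matrix in Lemma A.1 is a weak form of a theorem of Szarek (1991), proved by a distance argument like that of Nguyen (2018). The main new step is to show that a random low-rank matrix is very unlikely to lie near a fixed subspace, even one whose dimension far exceeds the number of factors.

## 3. Notations and Background

There are $N$ users and $N$ items. We write $\tilde\sigma$ for the ReLU and $\sigma$ for the sigmoid. Distances between matrices are in Frobenius norm, and logarithms are natural.

### 3.1. Dot product and learnt similarity

A *target* is an MCF score matrix $\mathbf M=\mathbf X\mathbf Y^\top$ with $\mathbf X,\mathbf Y\in[-1,1]^{N\times r}$, whose rows are $\mathbf x_u$ and $\mathbf y_i$. A *random target* has independent uniform entries in $\mathbf X$ and $\mathbf Y$.

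The two NCF predictors are
$$f^{\text{NCF-a}}(u,i)=\phi(\boldsymbol\theta;\mathbf z_u+\mathbf z_i),\qquad f^{\text{NCF-c}}(u,i)=\phi(\boldsymbol\theta;[\mathbf z_u,\mathbf z_i]),$$
with arbitrary $\mathbf z_u,\mathbf z_i\in\mathbb R^d$. The network $\phi$ has $L\ge1$ fully connected hidden ReLU layers of width at most $s$, and an affine output. Its $w$ weights, including biases, form $\boldsymbol\theta\in\mathbb R^w$. The embeddings are not counted in $w$. An *architecture* specifies addition or concatenation, $d$, and the layer widths. Every NCF-a is an NCF-c with the same $d,L,s$.

The network displayed by Xu et al. (2021) has no biases, so our lower bounds cover it. Our constructions use biases, which can be simulated by one more embedding coordinate and one more unit per layer.

### 3.2. Approximation error

We evaluate under uniform exposure:
$$\mathrm{Err}(f,\mathbf M)=\Big(\frac1{N^2}\sum_{u,i}\big(f(u,i)-\mathbf M_{ui}\big)^2\Big)^{1/2}.$$
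For a given architecture, let $\mathcal E=\sup_{\mathbf M}\inf_f\mathrm{Err}(f,\mathbf M)$. Both the network and the embeddings may depend on the whole target. Throughout, $\alpha=dL/\max\{r/2,r-d\}$.

## 4. The Limit of Expressivity with Learnt Embeddings

We first give the heuristic behind the bound. Once we fix the weights and the set of active units on every pair, NCF is affine in its embeddings. On an $n\times n$ block its output then lies in a subspace of dimension at most $2nd+1$, which is much less than $n^2$. There are roughly $s^{2ndL}$ activation patterns.

Such a subspace can absorb one factor of the target if the other is pinned down, but it cannot absorb both. It should therefore be $\epsilon$-close to a random block with probability at most about $\epsilon^{nr}$. Requiring $s^{2ndL}\epsilon^{nr}\ge1$ gives $\epsilon\ge s^{-2dL/r}$. When $d<r/2$, a dimension count gives the stronger bound $s^{-dL/(r-d)}$.

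**Theorem 1 (Lower bound).** *Fix an architecture and an integer $p\ge8$. Put*
$$n=4p^2(d+r),\qquad Z=Ln,\qquad \alpha_p=\frac{p\alpha+L}{p-2},\qquad \varepsilon=Z^{-22}(Z^2s)^{-\alpha_p}.$$
*Suppose $N\ge n$ and $w<Nr/(4p)$. With probability at least $0.99$ over a random target, every NCF $f$ of this architecture satisfies $\mathrm{Err}(f,\mathbf M)\ge\varepsilon$, and has $|f(u,i)-\mathbf M_{ui}|\ge\varepsilon$ on at least $N^2/(16n^2)$ pairs.*

All proofs are in the appendix. The exponent $\alpha_p$ tends to $\alpha$ as $p$ grows. The theorem holds for all parameter values simultaneously, so no initialization, regularizer or training method avoids it. Some condition on $w$ is necessary, since a network with $O(Nr)$ weights can store the item factors (Theorem 3).

## 5. Attaining the Limit with Addition

The count above credits every embedding coordinate with $\log_2 s$ bits in every layer. We now show that this capacity can be used in full, even when the network sees only the sum of the embeddings.

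**Theorem 2 (Upper bound).** *For every $N$ and every target, the following hold.*

*(i) If $d>r$ and $B\ge2$ is an integer, some NCF-a of width at most $5dr(2B)^r$ has error at most $5rB^{-2dL}$ on every pair.*

*(ii) If $d$ divides $r$, there is $C=C(d,r,L)$ such that, for $s\ge C$, some NCF-a of width at most $s$ has error at most $Cs^{-\alpha}\log^2s$ on every pair.*

In (i), the spare coordinates hold leading digits of the factors. In (ii), a single coordinate can serve two products, through the identity
$$x_1y_1+x_2y_2=x_2y_1\Big(\frac{x_1}{x_2}+\frac{y_2}{y_1}\Big).$$
The bracket is a user term plus an item term, so only its multiplier has to be discretized.

**Corollary 1 (Sharp exponent).** *Fix $d,r,L$, and let all hidden layers have width $s$. There is $C=C(d,r,L)$ such that, for $s\ge C$ and $N\ge Cw\log s$, both NCF-a and NCF-c satisfy*
$$\mathcal E\ge s^{-\alpha}(\log s)^{-C}.$$
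*If $d\ge r$ or $d$ divides $r$, both also satisfy $\mathcal E\le Cs^{-\alpha}\log^2s$.*

For example, with one hidden layer and even $r$, the choices $d=r/2,\ r,\ 2r$ give the rates $s^{-1},\ s^{-2},\ s^{-4}$. MCF has zero error as soon as $d\ge r$.

## 6. Exact Expression and Implicit Feedback

We next determine the network size at which the gap closes.

**Theorem 3 (Exact expression).** *Let $r\le N/512$. For almost every target, every NCF with $f=\mathbf M$ has $w\ge Nr/512$, whatever its depth and embedding dimension. Conversely, every target is expressed exactly by an NCF-a with $L=1$, $d=r+1$ and $w\le9Nr$.*

Thus no fixed ReLU architecture contains rank-one MCF for all catalogue sizes.

Xu et al. (2021) take their limit with one hidden layer whose width equals the embedding dimension. For that family we obtain the following.

**Corollary 2.** *Let $L=1$, $s=d\ge r$ and $N\ge512d^2/r$. For both NCF-a and NCF-c,*
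$$(512d)^{-31d/r}\le\mathcal E\le5r\cdot4^{-\lfloor d/(20r)\rfloor}.$$

So each further bit of accuracy costs order $r$ dimensions, up to a factor $\log d$.

Finally, suppose that user $u$ clicks item $i$ with probability $\sigma(\mathbf M_{ui})$. The *excess log loss* of $f$ is its expected log loss under uniform exposure minus that of $\mathbf M$.

**Corollary 3.** *Under the size conditions of Corollary 1, with $d\ge r$ or $d$ dividing $r$, the least excess log loss of NCF on the worst target is $s^{-2\alpha}$, up to factors $(\log s)^{O_{d,r,L}(1)}$.*

This loss remains with unlimited data and perfectly corrected exposure.

## 7. Summary, Scope and Limitation

We have quantified how far the similar expressivity of NCF and MCF extends to finite ReLU networks. For large catalogues, and for $d\ge r$ or $d$ dividing $r$, the error exponent is $dL/\max\{r/2,r-d\}$ under both addition and concatenation.

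When $d<r$ and $d$ does not divide $r$, we prove the lower bound but do not show that it is attained. The logarithmic factors are also undetermined. Our bounds concern scores and click probabilities, and reproducing only signs or rankings may be cheaper. They do not cover models with an explicit dot-product branch or a quadratic activation. The constructions use large weights and high precision, and we do not claim that gradient descent finds them.

## References

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

He, X., Liao, L., Zhang, H., Nie, L., Hu, X., and Chua, T.-S. Neural collaborative filtering. *WWW*, 2017.

Krishnan, N. and Mossel, E. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

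Mukherjee, A. and Basu, A. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. Preprint, 2017.

Nguyen, H. H. Random matrices: overcrowding estimates for the spectrum. *Journal of Functional Analysis*, 2018.

Nisan, N. The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*, 1993.

Rendle, S., Krichene, W., Zhang, L., and Anderson, J. Neural collaborative filtering vs. matrix factorization revisited. *RecSys*, 2020.

Safran, I. and Shamir, O. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

Szarek, S. Condition numbers of random matrices. *Journal of Complexity*, 1991.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

Xu, D., Ruan, C., Korpeoglu, E., Kumar, S., and Achan, K. Rethinking neural vs. matrix-factorization collaborative filtering: the theoretical perspectives. *ICML*, 2021.

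Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

Zhao, Z. and Li, S. Low-interaction-rank learning: unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

# Appendix

The proofs for Sections 4, 5 and 6 are in A.1, A.2 and A.3. The sign-pattern bound that we quote is stated in A.4.

## A.1. Material for Section 4

Put $\delta=1/p$ and $k=\delta n=4p(d+r)$. Then $n\ge512$ and $k^2=4n(d+r)$, so
$$2nd+1\le k^2/2,\qquad nr\le k^2/4.$$
Let $\varsigma(\cdot)$ denote the $k$-th smallest singular value of an $n\times n$ matrix.

**Lemma A.1.** *Let $\mathcal L\subset\mathbb R^{n\times n}$ be a subspace of dimension $m\le k^2/2$, and let $\mathbf H$ be a standard Gaussian element of $\mathcal L^\perp$. For all $t>0$,*
$$\mathbb P[\varsigma(\mathbf H)\le t]\le(12n^4t)^{k^2/2}.$$

*Proof.* First let $\mathbf G$ have independent standard normal entries. If $\varsigma(\mathbf G)\le t$, then $\|\mathbf G\mathbf v\|\le t\|\mathbf v\|$ on the column space of some $n\times k$ matrix $\mathbf V$ of rank $k$. Choose a set $S$ of $k$ rows maximizing $|\det\mathbf V_S|$. By Cramer's rule, $\mathbf V\mathbf V_S^{-1}$ has entries in $[-1,1]$, and its rows in $S$ form the identity. Applying $\mathbf G$ to its columns shows that each column of $\mathbf G$ indexed by $S$ is within $\sqrt n\,t$ of the span of the columns outside $S$.

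That span has codimension at least $k$. For fixed $S$, conditionally on the other columns, the event therefore forces $k^2$ independent standard normals into $[-\sqrt n\,t,\sqrt n\,t]$. Hence
$$\mathbb P[\varsigma(\mathbf G)\le t]\le\binom nk(\sqrt n\,t)^{k^2}\le(n^{3/2}t)^{k^2}.$$

Now write $\mathbf G=\mathbf H+\mathbf H'$, with $\mathbf H'$ an independent standard Gaussian element of $\mathcal L$. We may assume $t\le1$. With probability at least $(t/(3n))^m$, all orthonormal coordinates of $\mathbf H'$ have magnitude at most $t/n$, and then $\|\mathbf H'\|_F\le t$. Together with $\varsigma(\mathbf H)\le t$, this implies $\varsigma(\mathbf G)\le2t$. By independence,
$$\mathbb P[\varsigma(\mathbf H)\le t]\le(3n/t)^{k^2/2}(2n^{3/2}t)^{k^2}=(12n^4t)^{k^2/2}.\qquad\square$$

**Lemma A.2.** *Let $\mathbf X,\mathbf Y$ be independent and uniform on $[-1,1]^{n\times r}$. Consider either of two cases:*

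*(a) $\beta=r$, and $\mathcal G$ is the sure event;*

*(b) $d\le r/2$, $\beta=2(r-d)$, and $\mathcal G$ is the event that the top $r\times r$ submatrices $\mathbf X_0,\mathbf Y_0$ have all singular values at least $n^{-3}$.*

*Then $\mathbb P[\mathcal G]\ge1-1/n$. For every subspace $\mathcal L$ of dimension at most $2nd+1$ and every $0<\tau\le1$,*
$$\mathbb P\big[\mathcal G\text{ and }\mathrm{dist}(\mathbf X\mathbf Y^\top,\mathcal L)\le\tau\big]\le\big(n^{11}\tau^{1-\delta}\big)^{\beta n}.$$

*Proof.* (a) First take $\mathbf X,\mathbf Y$ standard Gaussian, and let $\mathbf H$ be as in Lemma A.1, independent of them. We evaluate $\mathbb E\exp(\mathrm i\langle\mathbf H,\mathbf X\mathbf Y^\top\rangle/\tau)$ in two orders. Integrating $\mathbf H$ first gives the left side below. Integrating $\mathbf X$ and then $\mathbf Y$ gives the right side:
$$\mathbb E\exp\Big(-\frac{\mathrm{dist}(\mathbf X\mathbf Y^\top,\mathcal L)^2}{2\tau^2}\Big)=\mathbb E\det\big(\mathbf I+\tau^{-2}\mathbf H^\top\mathbf H\big)^{-r/2}.$$

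Put $q=(n-k)r$. At least $n-k$ singular values of $\mathbf H$ are at least $\varsigma(\mathbf H)$, so the right side is at most $\mathbb E(\tau/\varsigma(\mathbf H))^q$. Since $2q\le k^2/2$, Lemma A.1 shows that $\xi=1/(12n^4\varsigma(\mathbf H))$ satisfies $\mathbb P[\xi\ge v]\le v^{-2q}$ for $v\ge1$. Thus $\mathbb E\xi^q\le2$, and Markov's inequality gives
$$\mathbb P[\mathrm{dist}(\mathbf X\mathbf Y^\top,\mathcal L)\le\tau]\le2\sqrt e\,(12n^4\tau)^q.$$
The uniform density on $[-1,1]$ is at most $\sqrt5$ times the standard normal density. For uniform factors, the probability is therefore at most $4\cdot5^{nr}(12n^4\tau)^q\le(240n^4\tau^{1-\delta})^{nr}$, which suffices.

(b) If $\mathbf X_0$ has a singular value below $n^{-3}$, some row is within $\sqrt r\,n^{-3}$ of the span of the others. A unit normal to that span has a coordinate of magnitude at least $r^{-1/2}$. So this has probability at most $rn^{-3}$ for each row, and $\mathbb P[\mathcal G^c]\le2r^2n^{-3}\le1/n$.

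We always have $\|\mathbf X\mathbf Y^\top\|_F\le nr\le n^2$. The ball of radius $n^2$ in $\mathcal L$ has a $\tau$-net of size at most $(3n^2/\tau)^{2nd+1}$. On the event in question, $\mathbf X\mathbf Y^\top$ is within $2\tau$ of a net point.

Fix this point, and condition on $\mathbf X_0,\mathbf Y_0$ satisfying $\mathcal G$. For $u>r$, the vector $\mathbf Y_0\mathbf x_u$ is prescribed up to $2\tau$. So $\mathbf x_u$ lies in a given ball of radius $2n^3\tau$, which has probability at most $(2n^3\tau)^r$. The same holds for $\mathbf y_i$ with $i>r$. These rows are independent, so the total probability is at most
$$(3n^2/\tau)^{2nd+1}(2n^3\tau)^{2r(n-r)}\le(36n^{10})^{nr}\,\tau^{\beta n-2r^2-1}.$$
The claim follows from $r\le\beta$ and $2r^2+1\le kr\le\delta\beta n$. $\square$

The next lemma reduces all NCFs of one architecture to finitely many subspaces. We discretize projections onto subspaces, so the weights need not be bounded.

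**Lemma A.3.** *Fix $t$ blocks of size $n\times n$ with disjoint rows and disjoint columns. Suppose $w<W:=\delta tnr$ and $0<\tau\le1$. There is a list, independent of the target, of at most*
$$(Z^2s)^{(2d+\delta r)Ltn}\,(Z^{12}/\tau)^W$$
*tuples $(\mathcal L_1,\dots,\mathcal L_t)$ of subspaces of dimension at most $2nd+1$, with the following property. If some NCF is within $\tau$ of the target on each block, then some listed tuple has $\mathrm{dist}(\mathbf M_b,\mathcal L_b)\le2\tau$ for every block $b$.*

*Proof.* Note that $W=ktr$ is an integer with $W\ge\max\{t,w+1\}$.

*Activation patterns.* A pattern records which units have positive input on each of the $tn^2$ pairs. It depends on the weights and the relevant embeddings, which we pad to $V=2tnd+W$ variables. Given the pattern in the earlier layers, the inputs to the next layer are at most $tn^2s$ polynomials of degree at most $L+1\le2L$. Since $2tn\le V\le tn^2s$, Lemma A.5 allows at most $(8eLns)^V\le(Z^2s)^V$ extensions. There are thus at most $(Z^2s)^{VL}$ patterns.

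*Weights.* Fix a pattern. The output on block $b$ is $\mathbf A_b(\boldsymbol\theta)(\mathbf z,1)$, where $\mathbf z$ lists the $2nd$ embedding coordinates of the block. The matrix $\mathbf A_b$ has size $n^2\times(2nd+1)$, and its entries are polynomials of degree at most $L+1$. Let $\mathcal L_b(\boldsymbol\theta)$ be its column space, and let $\boldsymbol\Pi_b(\boldsymbol\theta)$ be the projection onto the orthogonal complement. For $\mu>0$ define
$$\mathbf R_b(\boldsymbol\theta,\mu)=\mu\big(\mu\mathbf I+\mathbf A_b\mathbf A_b^\top\big)^{-1}.$$
Its entries lie in $[-1,1]$. By Cramer's rule, they are ratios of polynomials of degree at most $4Ln^2$ with positive denominator. Also $\mathbf R_b\to\boldsymbol\Pi_b$ as $\mu\to0$.

Let $\eta=\tau/(3n^4)$. For each $\boldsymbol\theta$, choose $\mu$ so that every $\mathbf R_b$ is entrywise within $\eta$ of $\boldsymbol\Pi_b$. Classify $\boldsymbol\theta$ by comparing all entries of all $\mathbf R_b$ with all multiples of $\eta$ in $[-1,1]$. These comparisons are the signs of between $tn^4$ and $9tn^8/\tau$ polynomials in $(\boldsymbol\theta,\mu)$. Padding to $W$ variables, Lemma A.5 bounds the number of classes by
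$$(288eLn^{10}/\tau)^W\le(Z^{12}/\tau)^W.$$

Within a class, the projections differ entrywise by at most $3\eta$, and so by at most $3\eta n^2$ in operator norm. Since $\|\mathbf M_b\|_F\le n^2$, the distance $\|\boldsymbol\Pi_b\mathbf M_b\|$ varies by at most $\tau$. We list the tuple of one representative for each pattern and class. $\square$

**Proof for Theorem 1.** Use case (b) of Lemma A.2 if $d<r/2$, and case (a) otherwise. Then $\alpha=2dL/\beta$ and $\beta\ge r$.

Form $T=\lfloor N/n\rfloor\ge N/(2n)$ disjoint groups of $n$ users, and likewise for items. The $T^2$ blocks split into $T$ cyclic diagonals. Blocks on one diagonal share no rows or columns, so they are independent. Put $t=\lceil T/2\rceil$. Then $\delta tnr\ge Nr/(4p)>w$, as Lemma A.3 requires.

For $0<\tau\le1/2$, say that $f$ *fits* a block if the block satisfies $\mathcal G$ and $f$ is within $\tau$ of the target on it. There are at most $T2^T\le16^t\le2^{\beta tn}$ choices of $t$ blocks on a common diagonal. We take a union bound over these choices and over the list of Lemma A.3, and apply Lemma A.2 at distance $2\tau$ to each block. The probability that some NCF fits $t$ blocks on a common diagonal is at most
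$$\Big[2\,(Z^2s)^{2dL/\beta+\delta L}\,(Z^{12}/\tau)^{\delta}\,n^{11}(2\tau)^{1-\delta}\Big]^{\beta tn}\le\Big[4Z^{13}(Z^2s)^{2dL/\beta+\delta L}\,\tau^{1-2\delta}\Big]^{\beta tn}.\tag{A.1}$$

Take $\tau=Z^{-20}(Z^2s)^{-\alpha_p}$. Since $(1-2\delta)\alpha_p=\alpha+\delta L$ and $20(1-2\delta)\ge15$, the last bracket is at most $4Z^{-2}\le1/n$. By Markov's inequality, the probability that more than a quarter of the blocks violate $\mathcal G$ is at most $4/n$.

So with probability at least $1-5/n\ge0.99$, every NCF fits fewer than half of the blocks, while at least three quarters satisfy $\mathcal G$. Every NCF then has error above $\tau$ on at least $T^2/4\ge N^2/(16n^2)$ blocks. This gives $\mathrm{Err}\ge\tau/(4n)\ge\varepsilon$. Each such block also contains an entry with error above $\tau/n\ge\varepsilon$. $\square$

## A.2. Material for Section 5

A *$K$-way switch* on $\mathbb R^m$ consists of a partition of the line into $K$ intervals and affine maps $T_1,\dots,T_K$ of $\mathbb R^m$. It applies $T_j$ to a state $\mathbf v$ when $v_1$ lies in the $j$-th interval from the left.

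**Lemma A.4.** *On any finite set of states, a composition of $L$ such switches is computed exactly by a network with $L$ hidden layers of width $(m+1)K$.*

*Proof.* It suffices to treat one switch. Choose $c_j$, different from every occurring value of $v_1$, so that on these values $v_1>c_j$ exactly when $v_1$ is in interval $j$ or later. With $T_0=0$, the switch equals $\sum_j1[v_1>c_j](T_j-T_{j-1})(\mathbf v)$. For a scalar affine $g$ and large $\Lambda$, on the finite set,
$$1[v_1>c]\,g(\mathbf v)=\tilde\sigma\big(\Lambda(v_1-c)+g(\mathbf v)\big)-\tilde\sigma\big(\Lambda(v_1-c)\big).$$
The second unit is shared by the $m$ output coordinates. $\square$

We use switches to read digits. Suppose that an input coordinate has the form
$$z=\sum_{j=1}^{cL}\omega_ja_j+\rho_*,\qquad a_j\in\{0,\dots,2B-1\},\quad 0<\omega_{j+1}\le\frac{\omega_j}{2B},\quad0\le\rho_*<\omega_{cL},\tag{A.2}$$
with fixed place values $\omega_j$. The part after digit $j$ is less than $\omega_j$, so distinct prefixes of digits occupy disjoint intervals.

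Keep the unread remainder $\rho$, initially $z$, as the first state coordinate. One $(2B)^c$-way switch can identify the next $c$ digits and, for each in turn, subtract its value from $\rho$ and apply any affine update that depends on it. Hence $L$ layers of width $(m+1)(2B)^c$ process all the digits and leave $\rho=\rho_*$ exactly. The other state coordinates may start as any affine functions of the network input.

**Proof for Theorem 2(i).** Put $D=B^L$. Rescale each factor entry by $x'=(x+1)/3\in[0,1)$, and let $t_k=x'_{uk}+y'_{ik}$. Then
$$\mathbf M_{ui}=\frac12\sum_{k=1}^r(3t_k-2)^2-\frac12\big(\|\mathbf x_u\|^2+\|\mathbf y_i\|^2\big).\tag{A.3}$$

*Embeddings.* Users and items are encoded alike. Split each rescaled entry into its first $d-r$ base-$D$ digits and a tail in $[0,D^{r-d})$. Coordinate $k\le r$ stores $D^d$ times the tail of factor $k$. After addition this coordinate is a number $g_k\in[0,2D^r)$. As $2D^r\le(2B)^{rL}$, it has the form (A.2) with $c=r$ and $\rho_*$ its fractional part.

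List the $r(d-r)$ leading digits factor by factor, and cut the list into $d-r$ runs of length $r$. If factor $k$ has $c_{kj}\ge1$ digits in run $j$, they form an integer below $D^{c_{kj}}$. Let $\nu_{kj}<(2B)^{c_{kj}L}$ be the sum of the user's and the item's integers. Coordinate $r+j$ stores the integers of run $j$, in order, with coefficients $1,\eta,\eta^2,\dots$. To coordinate $r+1$ we also add $\eta^r$ times the squared norm of the original factor vector.

Since $\sum_kc_{kj}=r$, for small $\eta>0$ each summed coordinate $r+j$ has the form (A.2) with $c=r$. Its digits are the base-$2B$ digits of the $\nu_{kj}$. The final remainder of coordinate $r+1$ is $\eta^r(\|\mathbf x_u\|^2+\|\mathbf y_i\|^2)$, which supplies the last term of (A.3) exactly.

*Expansion.* Each $t_k$ is $D^{-d}g_k$ plus a fixed linear combination of the $\nu_{kj}$. If factor $k$ occurs in runs $j<j'$, then it comes first in run $j'$. So $\nu_{kj'}$ equals input coordinate $r+j'$ up to $O(\eta)$. Expanding the squares, the first term of (A.3) therefore equals
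$$v_0+\sum_{k,j}\big(\nu_{kj}v_{kj}+\lambda_{kj}\nu_{kj}^2\big)+\frac92D^{-2d}\sum_kg_k^2+O(\eta),$$
where $v_0$ and $v_{kj}$ are affine in the input and the $\lambda_{kj}$ are constants.

*Network.* We read the $d$ coordinates in parallel, each with its own accumulator. One accumulator starts at $v_0$ and the others at zero.

For coordinate $r+j$, the state also holds each $v_{kj}$ and the part $\pi_k$ of $\nu_{kj}$ read so far. When a digit contributes $e$ to $\nu_{kj}$, add $ev_{kj}+\lambda_{kj}(2e\pi_k+e^2)$ to the accumulator, and then add $e$ to $\pi_k$. Given the digit, this update is affine. These accumulators compute the middle sum exactly.

For coordinate $k\le r$, add $\frac92D^{-2d}(2e\rho-e^2)$ to the accumulator before subtracting a digit of value $e$ from $\rho$. The sum telescopes to $\frac92D^{-2d}(g_k^2-\rho_*^2)$, where $0\le\rho_*<1$.

The total error is at most $\frac92rD^{-2d}+O(\eta)\le5rB^{-2dL}$ for small $\eta$. Each state has dimension at most $2r+2$, so the width is at most $d(2r+3)(2B)^r\le5dr(2B)^r$. $\square$

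**Proof for Theorem 2(ii).** Give each coordinate $r/d$ of the factors and add the outputs. Since $\alpha$ depends only on $r/d$ and $L$, we may assume $d=1$. Write $\mathbf x,\mathbf y$ for the user's and the item's factors.

Put $D=B^L$, $h=2\log D/(D-2)$ and $q=-e^{-h}$, with $B$ large enough that $0<h\le1$. Replace factor entries of magnitude below $D^{-2}$ by $D^{-2}$. This changes the scores by $O(D^{-2})$.

For each entry $x$, we now have $\lambda=-h^{-1}\log|x|\in[0,D-2]$. Choose $\mu(x)\in\{\lfloor\lambda\rfloor,\lfloor\lambda\rfloor+1\}$ so that $q^{\mu(x)}$ has the sign of $x$. Then $\mu(x)<D$ and
$$x=q^{\mu(x)}(1+\xi(x)),\qquad|\xi(x)|\le2h.$$

Let $c=\max\{1,r-1\}$. We approximate the score by
$$F=q^{m_1+m_1'}(a+a')+\sum_{j=2}^cq^{m_j+m_j'},$$
where unprimed quantities depend on the user and primed ones on the item.

- If $r=1$, take $m_1=\mu(x)$, $m_1'=\mu(y)$, $a=1+\xi(x)$ and $a'=\xi(y)$. The error is $O(h^2)$.
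- If $r\ge2$, take $m_1=\mu(x_2)$, $m_1'=\mu(y_1)$, $a=x_1q^{-m_1}$ and $a'=y_2q^{-m_1'}$. The first term of $F$ is then $x_1q^{\mu(y_1)}+q^{\mu(x_2)}y_2$. For $j\ge2$ take $m_j=\mu(x_{j+1})$ and $m_j'=\mu(y_{j+1})$. The error is $O(h)$.

It remains to compute $F$ exactly. Concatenate the $L$ base-$B$ digits of each of $m_1,\dots,m_c$, and interpret the string as an integer in base $2B$. The user embedding is this integer plus $\frac14+\eta a$, and the item embedding is analogous. Addition produces no carries. So for small $\eta$ the input has the form (A.2), with $\rho_*=\frac12+\eta(a+a')$.

Use the state $(\rho,P_1,\dots,P_c,S)$, starting from $P_j=1$ and $S=\rho-\frac12$. Suppose a digit has value $e$ in the input and contributes $e'$ to $m_j+m_j'$. Subtract $e$ from $\rho$ and $eP_1$ from $S$. Then multiply $P_j$ by $q^{e'}$, and if $j=1$ multiply $S$ by $q^{e'}$ as well. Given the digit, these updates are affine, and they preserve $S=P_1(\rho-\frac12)$. At the end $P_j=q^{m_j+m_j'}$, so $F=S/\eta+\sum_{j\ge2}P_j$.

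The width is $(c+3)(2B)^c$, so we may take $B\asymp s^{1/c}$, which gives $h=O(s^{-L/c}\log s)$. The error is $O(s^{-2L}\log^2s)$ for $r=1$ and $O(s^{-L/(r-1)}\log s)$ for $r\ge2$. In both cases the exponent is $\alpha$. $\square$

**Proof for Corollary 1.** Apply Theorem 1 with $p=\lceil\log s\rceil$. Then $n,Z=O(\log^2s)$. Since $w\ge s$, the hypotheses hold for large $C$. Also $\alpha_p-\alpha=(2\alpha+L)/(p-2)$, so $s^{\alpha_p-\alpha}=O(1)$. This gives the lower bound. For the upper bound, use Theorem 2(i) with $B\asymp s^{1/r}$ when $d>r$, and Theorem 2(ii) otherwise. $\square$

## A.3. Material for Section 6

**Proof for Theorem 3.** Let $s_1$ be the width of the first hidden layer. If $d>s_1$, replace each embedding by its contribution to the input of that layer. This gives an NCF-a with the same output, dimension $s_1$, and no more weights. We may therefore assume $d\le s_1$, so that $w\ge d^2$. If $d\ge N/512$, then $w\ge Nr/512$.

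Otherwise $256(d+r)\le N$. Fix such an architecture with $w<Nr/32$, and take $p=8$. The derivation of (A.1) is valid with case (a) of Lemma A.2 for every $d$. In that case an exact NCF fits all blocks for every $\tau>0$. Letting $\tau\to0$ shows that one exists with probability zero. There are countably many architectures, so the lower bound follows.

For the converse, take $\mathbf z_u=(0,\mathbf x_u)$ and $\mathbf z_i=(i,\mathbf 0)$. With $\mathbf y_0=\mathbf 0$,
$$\mathbf M_{ui}=\sum_{j=1}^N1[i>j-\tfrac12]\,\langle\mathbf x_u,\mathbf y_j-\mathbf y_{j-1}\rangle.$$
By the identity in the proof of Lemma A.4, each summand takes two units. Hence $w=2N(r+3)+1\le9Nr$. $\square$

**Proof for Corollary 2.** Here $w\le5d^2<Nr/32$ and $N\ge256(d+r)$, so Theorem 1 applies with $p=8$. The lower bound follows from $Z\le512d$, $Z^2s\le(512d)^3$ and $\alpha_8\le3d/r$.

For the upper bound, let $k=\lfloor d/(20r)\rfloor$. If $k\le1$, the zero predictor suffices. Otherwise apply Theorem 2(i) to each of the $r$ products separately, with rank one, dimension $k$ and $B=2$. The total width is at most $20kr\le d$, and the error is at most $5r4^{-k}$. $\square$

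**Proof for Corollary 3.** On one pair, the expected log loss is convex in the predicted score $f$ and is minimized at $\mathbf M_{ui}\in[-r,r]$. Its second derivative is $\sigma'(f)\le1/4$, which is bounded below on $[-r-1,r+1]$. With $\Delta=f-\mathbf M_{ui}$, the excess therefore lies between $c_r\min\{\Delta^2,1\}$ and $\Delta^2/8$, for some $c_r>0$.

Theorem 2 gives the upper bound. The last assertion of Theorem 1, with $p=\lceil\log s\rceil$, gives the lower bound $c_r\varepsilon^2/(16n^2)\ge s^{-2\alpha}(\log s)^{-O(1)}$. $\square$

## A.4. Auxiliary Lemma

**Lemma A.5** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). *Consider $P$ real polynomials of degree at most $\Delta\ge1$ in $V\le P$ variables. Their signs take at most $(8e\Delta P/V)^V$ distinct values in $\{-1,0,1\}^P$.*
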